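# Uncertainty Principles, Butterflies, and Dvoretzky's Theorem in FFT Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized embedding of $\ell_2^n$ into $\ell_1^m$ with distortion $1+\epsilon$ and $m=O(n/\epsilon^2)$ that is evaluated in $O(m\log m)$ arithmetic operations. The same construction works for any given norm on $\mathbb R^m$, up to the dimension in the Dvoretzky–Milman theorem. It also yields Johnson–Lindenstrauss transforms and restricted isometries on $\mathbb R^N$ that take $O(N\log N)$ operations and match the Gaussian bound on the number of rows, up to a constant, for every number of points and every sparsity.

These results follow from a fast random rotation whose action on a fixed pair of vectors imitates a Haar rotation, even in exponentially rare events. One factor of the rotation is sampled once, and has the required property with probability at least $1-\exp(-N^{1/20})$. The construction is not explicit.

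**Keywords:** Norm embeddings, uncertainty principles, fast transforms

## 1. INTRODUCTION

A linear map $F$ from $\ell_2^n$ to a normed space $Y$ has *distortion* at most $D$ if, after rescaling, $\|x\|_2\le\|Fx\|_Y\le D\|x\|_2$ for all $x$. Dvoretzky [9] proved that every space of large dimension admits such maps with $D$ close to 1.

The quantitative form of this theorem is due to Milman [23]. For $Y=(\mathbb R^m,\|\cdot\|_Y)$ and a standard Gaussian vector $g$, put
$$k_*(Y)=\Big(\mathbb E\|g\|_Y\Big/\max_{\|y\|_2=1}\|y\|_Y\Big)^2 .$$
Then a random rotation embeds $\ell_2^n$ into $Y$ with distortion $1+\epsilon$ whenever $n\le c\epsilon^2k_*(Y)$. This dependence on $\epsilon$ was obtained in [12, 28]. For $Y=\ell_1^m$ one can take $m=O(n/\epsilon^2)$; see also [10, 17].

A random rotation is dense, and applying the resulting embedding takes about $mn$ operations. Indyk [14] combined uncertainty principles with extractors to obtain a structured embedding into $\ell_1$. It is explicit, and its dimension and evaluation time are both $n^{1+o(1)}$. Figure 1 lists other constructions. Even with randomness, each of them gives up something in distortion, dimension or time. For example, sampling coordinates of the embedding in [7] restores linear dimension, but the extra logarithms in the time remain.

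| Distortion | Dimension $m$ | Time | Type | Reference |
|---|---|---|---|---|
| $1+\epsilon$ | $O(n)$ | $O(n^2)$ | random | [10] |
| $O(\sqrt{\log n\log\log n})$ | $O(n)$ | $O(n\log n)$ | random | [29] |
| $1+\epsilon$ | $n2^{O((\log\log n)^2)}$ | $n2^{O((\log\log n)^2)}$ | explicit | [14] |
| $(\log n)^{O(\log\log\log n)}$ | $(1+o(1))n$ | $O(n^2)$ | explicit | [13] |
| $1+\epsilon$ | $O(n)$ | $O(n^{1+\gamma})$ | random | [15] |
| $1+\epsilon$ | $n\log^{O(1)}n$ | $n\log^{O(1)}n$ | random | [7] |
| $1+\epsilon$ | $O(n)$ | $O(n\log n)$ | random | this paper |

*Figure 1: Embeddings of $\ell_2^n$ into $\ell_1^m$, for fixed $\epsilon,\gamma>0$.*

We show that the full Dvoretzky–Milman theorem holds at the cost of a fast Fourier transform. There is a random map $F:\mathbb R^n\to\mathbb R^m$, evaluated in $O(m\log m)$ operations, with the following property. For any given norm with $n\le c\epsilon^2k_*(Y)$, the map has distortion at most $1+\epsilon$, except with probability $e^{-n}+\exp(-m^{1/20})$ (Corollary 5.4). The distribution of $F$ does not depend on the norm. We know of no earlier near-linear-time construction that attains this dimension for general norms.

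For $\ell_1$ and fixed $\epsilon$, the time $O(n\log n)$ is optimal among circuits of $2\times2$ orthogonal gates (Remark 5.7). We do not solve the problem, left open in [14], of finding an *explicit* embedding with constant distortion and $m=O(n)$.

### 1.1 Applications

The following constructions are randomized. Each uses $O(N\log N)$ operations per vector. The failure probabilities are given in Section 5.

**Dimension reduction.** Any $p$ points of $\mathbb R^N$ can be mapped to $m=O(\epsilon^{-2}\log p)$ dimensions with distortion $1+\epsilon$ (Corollary 5.5). Fast transforms for this task were introduced by Ailon and Chazelle [2]. This dimension and time were achieved together for $m\le N^{1/2-\gamma}$ in [3]. For large $m$, the bounds we know either lose logarithmic factors in the dimension [4, 19] or, for fixed $\epsilon$ and a single input vector, add about $m^2$ to the time [6, 16]. See [8, 26] for recent work on other fast orthogonal ensembles. Our bound has no restriction on $p$. It also applies to infinite sets, in terms of their Gaussian width.

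**Restricted isometries.** For every $s$, $O(\epsilon^{-2}s\log(eN/s))$ rows suffice to preserve the norms of all $s$-sparse vectors within $1\pm\epsilon$. Fast matrices with this many rows were known for $s$ up to roughly $\sqrt N$ [5]. Partial Fourier matrices allow larger $s$, with extra logarithmic factors [27].

**Kashin splittings.** For $N$ a power of two, we obtain an orthogonal splitting of $\ell_1^N$ into two halves of constant distortion. We also obtain sections of every codimension that meet the Garnaev–Gluskin bound [11] (Corollary 5.6). Fast matrices of this kind are what the vector quantizers of [22] require.

### 1.2 Our techniques

The starting point in [14] is an uncertainty principle for sets of size $\sqrt N$. That paper observes that a principle for sets of linear size would give constant distortion at once. We first construct a fast matrix that obeys such a principle at every scale.

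Call an orthogonal $N\times N$ matrix $V$ *spreading* if
$$|\langle Vx,y\rangle|\le C_0\,\delta^{1/1000}$$
for all $0<\delta\le1$ and all unit vectors $x,y$ with at most $\delta N$ nonzero coordinates. Here $C_0$ is an absolute constant fixed in Section 4.

**Theorem 1.1.** *For every power of two $N$ there is a random orthogonal matrix $V$ that is spreading with probability at least $1-\exp(-N^{1/20})$. Both $V$ and $V^T$ can be applied in $O(N\log N)$ operations.*

As in [14], we alternate rearrangements of the coordinates with Hadamard transforms on blocks of $O(\log\log N)$ different sizes. There, each level increases the dimension. Here every level is square, and the block sizes first increase and then decrease. Random signs prevent mass that has been spread from concentrating again.

The second step turns spreading into uniformity. An *$r$-frame* is an $N\times r$ matrix with orthonormal columns.

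**Theorem 1.2.** *Fix integers $r,\alpha\ge1$. Let $N$ be a power of two and let $V$ be spreading. There is a random orthogonal matrix $W$ with the following properties.*

1. *$W$ is a product of $O(1)$ copies of $V$ and of matrices that can be applied, as can their transposes, in $O(N\log N)$ operations in total.*
2. *For every $r$-frame $X$ and every $k>0$, one can couple $W$ with a uniformly distributed $r$-frame $\Theta$ so that, in Frobenius norm,*
$$\Pr\big[\|WX-\Theta\|>C(k/N)^\alpha\big]\le Ce^{-k}.$$

*The constants depend only on $r$ and $\alpha$.*

At probability $e^{-k}$, Lipschitz functions on the sphere fluctuate by about $\sqrt{k/N}$. The coupling error is of smaller order. So the usual arguments by concentration and nets apply to $W$.

To build $W$, we alternate $V$ with random signs and with a butterfly network of small random rotations. We couple two inputs by aligning them at each gate. This idea goes back to Tanaka [31], and was used for Kac's walk in [25, 21]; mixing of frames is studied in [26]. Mixing alone cannot give Theorem 1.2, since $O(N\log N)$ steps of Kac's walk miss a given coordinate with probability $N^{-O(1)}$. The matrix $V$ spreads the *difference* of the two inputs over many gates, which makes the contraction exponentially reliable.

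## 2. PRELIMINARIES

Throughout, $N=2^\ell$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. We write $X_S$ for the restriction of $X$ to the rows in $S$. For a power of two $B$, the *$B$-blocks* are the $N/B$ consecutive intervals of $B$ coordinates.

Time counts array accesses and arithmetic operations on reals. The random choices are signs, permutations, and Haar-distributed orthogonal matrices of constant size.

We use Hoeffding's inequality and the following standard facts. See [20] for the first three and [30] for the last.

**(F1) Nets.** The unit sphere of $\mathbb R^k$ has a $\rho$-net of size at most $(1+2/\rho)^k$. Hence, for $1\le k\le N$, there is a set of at most $(5eN/k)^k$ $k$-sparse unit vectors on which every linear functional attains at least half of its maximum over all $k$-sparse unit vectors.

**(F2) Maurey's inequality.** If a function $f$ of a uniform permutation of $N$ elements changes by at most $\beta$ under each transposition, then $\Pr[f>\mathbb Ef+\lambda]\le\exp(-\lambda^2/(2N\beta^2))$.

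**(F3) Lévy's inequality.** If $f$ is 1-Lipschitz and $\theta$ is uniform on $S^{N-1}$, then $\Pr[|f(\theta)-\bar f|>\lambda]\le2e^{-(N-1)\lambda^2/2}$, where $\bar f=\mathbb Ef(\theta)$.

**(F4) Majorizing measures.** For $\mathcal T\subset S^{N-1}$, let $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$. There are sets $\mathcal T_j\subset\mathcal T$ with $|\mathcal T_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,\mathcal T_j)\le Cw(\mathcal T)$ for all $x\in\mathcal T$.

## 3. REARRANGEMENTS

The role played by an extractor in [14] is played here by a permutation. It must scatter any small union of old blocks so that very few new blocks are crowded.

**Lemma 3.1.** *Let $B,B'$ be powers of two with $2^{200}\le B\le B'\le\min(B^{1.05},N^{0.21})$. With probability at least $1-2^{-N/B^4}$, a uniform permutation $\Pi$ has the following property. If $S$ is a union of at most $N/B^4$ of the $B$-blocks, then fewer than $N/(2B'^4)$ of the $B'$-blocks contain more than $B'^{2/5}$ elements of $\Pi(S)$.*

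*Proof.* Put $s=N/B^4$, $s'=N/(2B'^4)$ and $h=\lceil B'^{2/5}\rceil$. It suffices to consider unions of exactly $s$ blocks, so that $|S|/N=B^{-3}$. There are at most $(eB^3)^s\le B^{4s}$ such unions, and at most as many choices of $s'$ new blocks.

Any $j$ given positions all lie in $\Pi(S)$ with probability at most $B^{-3j}$. So the probability that each of the chosen new blocks contains at least $h$ elements of $\Pi(S)$ is at most
$$(B'B^{-3})^{hs'}\le B^{-hs'}.$$
Since $hs'\ge sB^{0.2}/2\ge9s$, the union bound gives $B^{-s}$. ∎

## 4. UNCERTAINTY PRINCIPLES

We now prove Theorem 1.1. We may assume that $N$ exceeds an absolute constant. For smaller $N$, the identity is spreading once $C_0$ is large.

Let $b_0=200$ and $b_{t+1}=b_t+\lfloor b_t/20\rfloor$, so that $1.04\le b_{t+1}/b_t\le1.05$. Stop at the first index, called $J-1$, with $b_{J-1}\ge\ell/5$. Then set $b_J=\ell$. With $B_t=2^{b_t}$, we have $N^{1/5}\le B_{J-1}\le N^{0.21}$ and $B_J=N$.

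Let $H_t$ apply the normalized Hadamard transform to every $B_t$-block. Take independent uniform permutations $\Pi_t$ and random diagonal sign matrices $D_t$, and put
$$M_t=D_tH_t\Pi_t,\qquad A=M_J\cdots M_0,\qquad V=(A')^TA.$$
Primes refer to an independent copy. The cost of applying $V$ or $V^T$ is $O(N\sum_tb_t)=O(N\log N)$.

For $1\le t\le J$, write $A_t=M_J\cdots M_{t+1}D_tH_t$. Set $a_t=N/(2B_t^4)$ for $t<J$, and $a_J=1$. Let $a$ be a power of two in $[a_t,N]$; there are at most $5b_t$ such values. A *$(t,a)$-atom* is an $a$-sparse vector $z$ with $\|z\|_\infty\le a^{-1/2}$ and at most $B_t^{2/5}$ nonzero coordinates in each $B_t$-block.

**Claim 4.1.** *Except with probability $4(\ell+1)^3\exp(-N^{1/10}/16)$, the following holds for all $t,t',a$. If $z$ is a $(t,a)$-atom and $y$ is $2a$-sparse with $\|y\|\le1$, then*
$$|\langle A_tz,A'_{t'}y\rangle|\le B_t^{-1/20}.$$
*The same holds with the two copies exchanged.*

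*Proof.* An atom satisfies $\|H_tz\|_\infty\le a^{-1/2}B_t^{-1/10}$. Fix $z$ and $y$, and condition on everything except $D_t$. Hoeffding's inequality gives
$$\Pr\big[|\langle A_tz,A'_{t'}y\rangle|>\tfrac12B_t^{-1/20}\big]\le2\exp(-aB_t^{1/10}/8).$$

By convexity it suffices to treat atoms with entries in $\{0,\pm a^{-1/2}\}$. We take $y$ from the net in (F1), at the cost of a factor 2. As $N/a\le2B_t^4$, the number of pairs is at most
$$(3eN/a)^a(5eN/a)^{2a}\le B_t^{15a}\le\exp(aB_t^{1/10}/16).$$
Finally, $aB_t^{1/10}\ge N^{1/10}$ in all cases. Sum over $t,t',a$ and the two copies. ∎

Assume from now on the conclusion of Claim 4.1. Assume also that of Lemma 3.1 for $\Pi_t$ and $\Pi'_t$, with $(B,B')=(B_{t-1},B_t)$, for all $1\le t<J$. For large $N$ these events hold together with probability at least $1-\exp(-N^{1/20})$.

Call a vector *$t$-thin* if its norm is at most 1 and it is supported on at most $N/B_{t-1}^4$ of the $B_{t-1}$-blocks. Such a vector is $(N/B_{t-1}^3)$-sparse.

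**Claim 4.2.** *If $x_t$ is $t$-thin, then*
$$A_t\Pi_tx_t=\sum_aA_tz_{t,a}+A_{t+1}\Pi_{t+1}x_{t+1}.$$
*Here the $z_{t,a}$ are $(t,a)$-atoms obtained by restricting $\Pi_tx_t$ to disjoint sets, and $z_{t,a}=0$ if $a$ exceeds the support size of $x_t$. The vector $x_{t+1}$ is $(t+1)$-thin. For $t=J$ the last term is absent.*

*Proof.* Rank the coordinates of $\Pi_tx_t$ from 1 to $N$ by decreasing magnitude. Mark a $B_t$-block if it has more than $B_t^{2/5}$ nonzero coordinates, or if it contains a coordinate of rank less than $a_t$.

For $t<J$, Lemma 3.1 shows that at most $2a_t=N/B_t^4$ blocks are marked. For $t=J$ nothing is marked, because $x_J$ is $N^{2/5}$-sparse.

Let $x_{t+1}$ be the result of applying $D_tH_t$ to the marked part. Let $z_{t,a}$ be the unmarked part with ranks in $[a,2a)$. A coordinate of rank at least $a$ has magnitude at most $a^{-1/2}$, so $z_{t,a}$ is an atom. ∎

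*Proof of Theorem 1.1.* Let $x,y$ be $\delta N$-sparse unit vectors, so $\delta\ge1/N$. Let $t_0$ be the largest $t\in[1,J]$ with
$$\delta B_0\cdots B_{t-1}\le B_{t-1}^{-3}.$$
If there is none, then $\delta>B_0^{-4}$ and the bound is trivial.

We have $B_{t_0}\ge\delta^{-1/29}$. This is clear if $t_0=J$. Otherwise it follows from maximality and from $b_0+\dots+b_{t_0}\le26b_{t_0}$.

Each $M_t$ enlarges supports by a factor of at most $B_t$. Hence $x_{t_0}=M_{t_0-1}\cdots M_0x$ is $t_0$-thin, and so is the corresponding vector $y_{t_0}$ for the primed copy. Iterating Claim 4.2 gives
$$Ax=\sum_{t\ge t_0}\sum_aA_tz_{t,a},\qquad A'y=\sum_{t\ge t_0}\sum_aA'_tz'_{t,a}.$$
Let $X_{\le j}$ and $Y_{\le j}$ be the parts of these sums with $a\le j$. We group each pair of atoms according to its larger value of $a$:
$$\langle Vx,y\rangle=\sum_{t,a}\langle A_tz_{t,a},Y_{\le a}\rangle+\sum_{t,a}\langle X_{\le a/2},A'_tz'_{t,a}\rangle.\tag{1}$$

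Fix $(t,a)$ and $j\in\{a/2,a\}$, and put $u=\min(J+1,t+2b_t)$. If $u\le J$, then $b_{u-1}\ge2b_t$. Each $y_{t'}$ with $t'\ge u$ then has at most $N/B_t^6\le a/2$ nonzero coordinates, so all of its nonzero atoms occur in $Y_{\le j}$. Therefore
$$Y_{\le j}=\sum_{t_0\le t'<u}A'_{t'}\Big(\sum_{a'\le j}z'_{t',a'}\Big)+A'_u\Pi'_uy_u,$$
where the last term is absent if $u=J+1$.

There are at most $u\le3b_t$ terms. Each is the image under some $A'_{t'}$ of a $2a$-sparse vector of norm at most 1. The analogous statement holds for $X_{\le j}$. By Claim 4.1, every summand of (1) has absolute value at most $3b_tB_t^{-1/20}$. The $b_t$ are distinct integers, so
$$|\langle Vx,y\rangle|\le30\sum_{t\ge t_0}b_t^2\,2^{-b_t/20}\le CB_{t_0}^{-1/25}\le C_0\delta^{1/1000}.\qquad∎$$

One more sign matrix extends the principle to vectors that are not sparse. We use the splitting into large and small coordinates from [4, 19]. Put $c_1=1/2000$.

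**Corollary 4.3.** *Let $V$ be spreading, let $D$ be a random diagonal sign matrix, let $X$ be any $N\times r$ matrix, and let $0<\delta\le1$. With probability at least $1-2re^{-\delta N}$,*
$$\|(VDX)_S\|\le C_1\delta^{c_1}\|X\|\quad\text{for all }|S|\le\delta N,$$
*where $C_1$ is an absolute constant.*

*Proof.* It suffices to treat one unit column $x$, with $\delta N\ge1$. Write $x=x'+x''$, where $x'$ keeps the coordinates whose square exceeds $1/(\sqrt\delta N)$. Then $x'$ is $\sqrt\delta N$-sparse, and it contributes at most $C_0\delta^{c_1}$.

For a fixed unit vector $y$, Hoeffding's inequality gives
$$\Pr[|\langle VDx'',y\rangle|>\lambda]\le2\exp(-\lambda^2\sqrt\delta N/2).$$
Take $\lambda^2=2\sqrt\delta\,(1+\ln(5e/\delta))$ and use (F1). With probability at least $1-2e^{-\delta N}$, the vector $x''$ contributes at most $2\lambda=O(\delta^{1/5})$. ∎

## 5. THE CONSTRUCTION

Fix $r$ and a spreading matrix $V$. Constants may now depend on $r$. Choose $\delta_*\in(0,1)$ with $\sqrt r\,C_1\delta_*^{c_1}\le1/10$, and put
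$$\Lambda=\sqrt{r/\delta_*},\qquad\Gamma=100(\Lambda^4+6r^2).$$
Let $d$ be the least power of two with $d\ge1024\,\Gamma^2$.

The *butterfly* $K$ has $\lfloor\log_dN\rfloor$ layers. Index the coordinates from 0. Layer $t$ groups the indices that differ only in their $t$-th least significant digit in base $d$. To each group it applies a *gate*, which is an independent Haar matrix in $O(d)$.

A *round* is the matrix $Q=K\Pi VD$, where $\Pi$ is a uniform permutation and $D$ is a random sign matrix. The matrix $W$ is a product of a constant number of independent rounds, all using the same $V$. Part 1 of Theorem 1.2 is immediate.

**Alignment.** We couple two butterflies that act on two $N\times r$ matrices. Suppose a gate receives $P$ in the first copy and $\hat P$ in the second. Choose, measurably, a matrix $O\in O(d)$ that minimizes $\|P-O\hat P\|$. Use a fresh Haar matrix $R$ in the first copy and $RO$ in the second. Given the earlier layers, the matrices $RO$ are independent and Haar distributed, so both butterflies have the correct law. The distance between the copies never increases.

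With $G=P^TP$ and $\hat G=\hat P^T\hat P$, we also have
$$\|P-O\hat P\|^2\le\|G^{1/2}-\hat G^{1/2}\|^2\le\|G-\hat G\|^2/\lambda_{\min}(G).\tag{2}$$
The first inequality follows from polar decomposition. For the second, take eigenvectors $\xi,\hat\xi$ of $G,\hat G$ with eigenvalues $\lambda,\hat\lambda$. They satisfy
$$\langle\xi,(G-\hat G)\hat\xi\rangle=(\lambda^{1/2}+\hat\lambda^{1/2})\langle\xi,(G^{1/2}-\hat G^{1/2})\hat\xi\rangle.$$
Square this identity and sum over the two eigenbases.

We first analyze alignment when the input rows are independent. Rows are regarded as vectors in $\mathbb R^r$.

**Lemma 5.1.** *Feed $d^\tau$ independent copies of a bounded random pair of rows $(u,\hat u)$ into $\tau$ aligned layers. Assume that*
$$\mathbb Euu^T=I,\qquad\mathbb E\|u\|^2\mathbf 1_{\{\|u\|>\Lambda\}}\le\tfrac1{100},\qquad\mathbb E\|\hat u\|^2\le2r.$$
*Put $\mu=\|\mathbb E(uu^T-\hat u\hat u^T)\|$. For a pair of rows after $t$ layers, put*
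$$\phi_t=\mathbb E\|u-\hat u\|^2,\qquad\psi_t=\mathbb E\big[\|u-\hat u\|^2(\|u\|^2+\|\hat u\|^2)\big].$$
*Then $\phi_\tau\le2^{-\tau}(\phi_0+\psi_0)+4\mu^2$.*

*Proof.* The inputs $(u_i,\hat u_i)$ of a gate come from disjoint sub-butterflies, so they are independent. Each output pair has the form $(P^T\omega,(O\hat P)^T\omega)$, with $\omega$ uniform on $S^{d-1}$ and independent of the inputs. Thus all pairs in a layer have the same law, and $\mathbb Euu^T$ and $\mathbb E\hat u\hat u^T$ do not change. The fourth moments of $\omega$ give, for any $d\times r$ matrices $P_1,P_2$,
$$\mathbb E_\omega\|P_1^T\omega\|^2\|P_2^T\omega\|^2\le3\|P_1\|^2\|P_2\|^2/d^2.\tag{3}$$

*Conditioning.* We claim that at every gate and for every $i$,
$$\Pr[\lambda_{\min}(G-u_iu_i^T)<d/2]\le1/4.\tag{4}$$
Split each initial row as $u=u'+u''$, where $u'=u\mathbf 1_{\{\|u\|\le\Lambda\}}$. Pass both parts through the gates of the first copy. The bounds $\mathbb E\|u''\|^2\le1/100$ and $\mathbb E\|u'\|^2\le r$ persist. By (3), a layer takes $\mathbb E\|u'\|^4$ to at most $(3/d)\mathbb E\|u'\|^4+3r^2$. This moment therefore stays at most $\Gamma/100$.

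In every layer,
$$\|u\|^2\mathbf 1_{\{\|u\|^2>4\Gamma\}}\le4\|u''\|^2+4\|u'\|^4/\Gamma,$$
and the right side has mean at most $0.08$. Hence the matrix
$$\sum_{j\ne i}u_ju_j^T\mathbf 1_{\{\|u_j\|^2\le4\Gamma\}}$$
has mean at least $0.9(d-1)I\succeq(3d/4)I$. Its mean squared deviation in Frobenius norm is at most $16\Gamma^2d$. Chebyshev's inequality bounds the probability in (4) by $256\Gamma^2/d\le1/4$.

*Contraction.* Since $\|uu^T-\hat u\hat u^T\|^2\le2\|u-\hat u\|^2(\|u\|^2+\|\hat u\|^2)$, independence gives
$$\mathbb E\|G-\hat G\|^2\le2d\psi_t+d^2\mu^2.$$
We have $\phi_{t+1}=\mathbb E\|P-O\hat P\|^2/d$. When $\lambda_{\min}(G)\ge d/2$, use (2). Otherwise use
$$\|P-O\hat P\|^2\le\sum_i\|u_i-\hat u_i\|^2\,\mathbf 1_{\{\lambda_{\min}(G-u_iu_i^T)<d/2\}}.$$
In each term the two factors are independent. So (4) yields
$$\phi_{t+1}\le\phi_t/4+4\psi_t/d+2\mu^2.$$
Also, (3) and the bound $\|P-O\hat P\|\le\|P-\hat P\|$ give
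$$\psi_{t+1}\le3\psi_t/d+9r\phi_t.$$
Put $E_t=\phi_t+\psi_t/(36r)$. Since $d\ge504r$, the two inequalities imply $E_{t+1}\le E_t/2+2\mu^2$. The lemma follows. ∎

Next we turn contraction in the mean into contraction with exponentially small failure probability.

**Lemma 5.2.** *There are $C,c>0$, depending only on $r$, with the following property. For any $r$-frames $X,\tilde X$ and any $0<\delta\le1$, two rounds $Q,\tilde Q$ can be coupled so that*
$$\Pr\big[\|QX-\tilde Q\tilde X\|>C\delta^c\|X-\tilde X\|\big]\le Ce^{-\delta N}.$$

*Proof.* Put $\eta=\|X-\tilde X\|$. We may assume that $\eta>0$, that $\delta\ge1/N$, and that $\delta$ is below a small constant. In the other cases take $\tilde Q=Q$. Set
$$\tau=\lfloor\tfrac14\log_d(1/\delta)\rfloor,\quad q=d^\tau,\quad L=2^{\tau/2},\quad\delta'=(2r+1)/L,\quad\zeta=C_1\delta'^{\,c_1}.$$
Then $\delta\le\delta'\le1$, $\delta\le\delta_*$, $q\le N^{1/4}$ and $qL\le\delta^{-3/8}$. Both $1/L$ and $\zeta$ are bounded by a constant times a positive power of $\delta$.

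*Removing heavy rows.* Use the same $D$ and $\Pi$ in both rounds. Let $U=VDX$ and $\tilde U=VD\tilde X$, and let $u_i,\tilde u_i$ be their rows multiplied by $\sqrt N$. The set
$$S=\{i:\|u_i\|^2+\|\tilde u_i\|^2+\|u_i-\tilde u_i\|^2/\eta^2>L\}$$
has size at most $\delta'N$. At most $\delta_*N$ rows have $\|u_i\|>\Lambda$. Apply Corollary 4.3 to $X-\tilde X$ and to $X$. Except with probability $4re^{-\delta N}$,
$$\|(U-\tilde U)_S\|\le\zeta\eta,\qquad\frac1N\sum_i\|u_i\|^2\mathbf 1_{\{\|u_i\|>\Lambda\}}\le\frac1{100}.\tag{5}$$

Let $\hat U$ agree with $U$ on $S$ and with $\tilde U$ elsewhere. Couple the butterflies by aligning $\Pi U$ with $\Pi\hat U$. From now on condition on a choice of $D$ satisfying (5).

Let $Z$ be the squared distance between the two aligned matrices after $\tau$ layers. Later layers do not increase it. The second butterfly is an isometry and $\|\hat U-\tilde U\|\le\zeta\eta$. Therefore
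$$\|QX-\tilde Q\tilde X\|\le\sqrt Z+\zeta\eta.\tag{6}$$

*Expectation.* Let $(u,\hat u)$ be the pair of rows of $\sqrt NU$ and $\sqrt N\hat U$ at a uniformly random index. This pair satisfies the assumptions of Lemma 5.1, with $\phi_0\le\eta^2$ and $\psi_0\le L\eta^2$. Moreover, $U^TU=\tilde U^T\tilde U=I$ and $\hat U^T\hat U\preceq2I$, so
$$\mu=\|\tilde U^T\tilde U-\hat U^T\hat U\|\le3\zeta\eta.$$
The lemma gives $\phi_\tau\le(2/L+36\zeta^2)\eta^2$.

The first $\tau$ layers act separately on the $q$-blocks. Write $Z=\sum_jZ_j$ accordingly. Each block receives $q$ rows sampled without replacement. This is independent sampling conditioned on the indices being distinct, an event of probability at least $1/2$. Since $Z_j\ge0$, we get $\mathbb EZ\le2\phi_\tau$.

*Concentration.* By the definition of $S$, each $Z_j$ lies in $[0,\beta]$, where $\beta=qL\eta^2/N$. Given $\Pi$, the $Z_j$ are independent. A transposition changes $\mathbb E[Z\mid\Pi]$ by at most $2\beta$. Hoeffding's inequality and (F2) show that, except with probability $2e^{-\delta N}$,
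$$Z\le\mathbb EZ+4\beta N\sqrt\delta\le\big(4/L+72\zeta^2+4\delta^{1/8}\big)\eta^2.$$
Substitute this in (6). ∎

*Proof of Theorem 1.2.* The case $k>N$ is trivial, so put $\delta=k/N\le1$. Let $W$ consist of $s=\lceil\alpha/c\rceil$ rounds, with $c$ from Lemma 5.2.

Start one copy at $X$ and a second at a uniform $r$-frame. Apply the lemma in each round, conditionally on the past. In each copy the next round has the prescribed law whatever the past is. Hence the first copy ends at $WX$, and the second ends at a uniform frame $\Theta$. Except with probability $sCe^{-k}$, their distance is at most
$$2\sqrt r\,(C\delta^c)^s=O(\delta^\alpha).\qquad∎$$

For the rest of the paper take $r=2$, $\alpha=1$ and $N\ge4$, so all constants are absolute. **The probabilities below assume that $V$ is spreading.** Sampling $V$ adds $\exp(-N^{1/20})$ to each failure probability.

**Lemma 5.3.** *Let $f:\mathbb R^N\to\mathbb R$ be 1-Lipschitz, let $k\ge1$, and let $E$ be a subspace of dimension at most $k$. With probability at least $1-e^{-k}$,*
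$$|f(Wx)-\bar f|\le C\sqrt{k/N}\quad\text{for all unit }x\in E.$$

*Proof.* We follow Schechtman's argument [28]. For unit vectors $x,y$ and $h\ge1$, each of the following holds with probability at least $1-Ce^{-h}$:
$$|f(Wx)-\bar f|\le C\sqrt{h/N},\tag{7}$$
$$|f(Wx)-f(Wy)|\le C\|x-y\|\sqrt{h/N}+Ch/N.\tag{8}$$
Inequality (7) is trivial for $h>N$, and otherwise follows from (F3) and Theorem 1.2.

For (8), write $x=ae+be'$ and $y=ae-be'$, with $e,e'$ orthonormal and $b=\|x-y\|/2$. Let $(\theta,\theta')$ be a uniform 2-frame. Given $\theta$, the function $f(a\theta+b\theta')-f(a\theta-b\theta')$ is odd and $2b$-Lipschitz in $\theta'$. Apply (F3) in $\theta^\perp$, and then Theorem 1.2 to the frame $(e,e')$.

We may assume $k\le N$. For $0\le j\le j_1=\lceil\log_2(N/k)\rceil$, take a $2^{-j}$-net of the unit sphere of $E$ with at most $e^{2(j+1)k}$ points. Link each point to a nearest point of the previous net.

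Apply (7) on net 0, and (8) to the links from net $j$, with $h=C'(j+1)k$. For a large constant $C'$, all these bounds hold with probability at least $1-e^{-k}$. Since $W$ is an isometry, the total deviation is then at most
$$2^{-j_1}+C\sum_{j\le j_1}\Big(2^{-j}\sqrt{(j+1)k/N}+(j+1)k/N\Big)=O\big(\sqrt{k/N}\big).\qquad∎$$

Let $P_m:\mathbb R^N\to\mathbb R^m$ keep a fixed set of $m$ coordinates.

**Corollary 5.4.** *Let $Y$ be a normed space on $\mathbb R^m$, let $0<\epsilon\le1$, and suppose $1\le n\le c\epsilon^2k_*(Y)$. Take $N\in[m,2m)$ and put $Fx=P_mW(x,0)$ for $x\in\mathbb R^n$. Then $F$ is evaluated in $O(m\log m)$ operations. With probability at least $1-e^{-n}$, it embeds $\ell_2^n$ into $Y$ with distortion at most $1+\epsilon$. For $Y=\ell_1^m$, one can take $m=O(n/\epsilon^2)$.*

*Proof.* Normalize so that $\max_{\|y\|=1}\|y\|_Y=1$, and put $f(z)=\|P_mz\|_Y$. A standard Gaussian vector in $\mathbb R^N$ has expected length at most $\sqrt N$, so $\bar f\ge\sqrt{k_*(Y)/N}$. For small $c$, Lemma 5.3 with $k=n$ bounds the deviation by $\epsilon\bar f/3$. Finally, $k_*(\ell_1^m)=2m/\pi$. ∎

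**Corollary 5.5.** *Let $\mathcal T\subset S^{N-1}$, $k\ge1$ and $0<\epsilon\le1$. Suppose*
$$C\epsilon^{-2}\big(w(\mathcal T)^2+k\big)\le m\le N,$$
*and put $\Phi=\sqrt{N/m}\,P_mW$. With probability at least $1-e^{-k}$, we have $\big|\|\Phi x\|-1\big|\le\epsilon$ for all $x\in\mathcal T$.*

*Proof.* For $f(z)=\|P_mz\|$ we have $\mathbb Ef(\theta)^2=m/N$. By (F3), $\bar f=\sqrt{m/N}+O(N^{-1/2})$. We now use the chaining scheme of [18, 24], with the sets $\mathcal T_j$ from (F4).

Put $j_0=\lceil\log_2k\rceil$, $j_1=\lfloor\log_2m\rfloor$ and $\epsilon_j=\sqrt{2^j/m}$. For every $j\ge j_0$, apply Lemma 5.3 with parameter $5\cdot2^j$ to the span of each pair in $\mathcal T_j\times\mathcal T_{j+1}$. With probability at least $1-e^{-k}$, every unit vector $z$ in every such span satisfies $\big|\|\Phi z\|-1\big|\le C\epsilon_j$.

Let $x_j$ be a nearest point to $x$ in $\mathcal T_j$. For $j_0\le j<j_1$, the quadratic form $\|\Phi z\|^2-\|z\|^2$ has norm $O(\epsilon_j)$ on the span of $x_j$ and $x_{j+1}$. Hence
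$$\big|\|\Phi x_{j+1}\|^2-\|\Phi x_j\|^2\big|\le C\epsilon_j\|x_{j+1}-x_j\|.$$
For $j\ge j_1$, we have $\|\Phi(x_{j+1}-x_j)\|\le C\epsilon_j\|x_{j+1}-x_j\|$. Summing both bounds and using (F4) gives
$$\big|\|\Phi x\|-1\big|\le C\big(\sqrt k+w(\mathcal T)\big)/\sqrt m.\qquad∎$$

The normalized differences of $p$ points have $w^2=O(\log p)$. By (F1), the $s$-sparse unit vectors have $w^2=O(s\log(eN/s))$. This proves the first two applications in Section 1.1. Inputs of other lengths are padded with zeros, and if the required $m$ exceeds $N$ we use the identity.

**Corollary 5.6.** *Let $1\le m<N$. With probability at least $1-e^{-cm}$, every $x\in\ker(P_mW)$ satisfies*
$$\|x\|_1\ge c\sqrt{m/\log(eN/m)}\,\|x\|.$$
*In particular, with probability at least $1-2e^{-cN/2}$, the first and last $N/2$ rows of $W$ span orthogonal subspaces of $\ell_1^N$ with constant distortion.*

*Proof.* Let $s=\lfloor c'm/\log(eN/m)\rfloor$ for a small constant $c'$. The claim is trivial if $s=0$. Otherwise, let $\mathcal T$ be the set of unit vectors with $\|x\|_1\le\sqrt s$.

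Sorting the coordinates into groups of $s$ shows that $\mathcal T$ lies in twice the convex hull of the $s$-sparse unit vectors. Thus $w(\mathcal T)^2=O(s\log(eN/s))$. Corollary 5.5, with $\epsilon=1/2$ and $k=c'm$, shows that the kernel misses $\mathcal T$. ∎

**Remark 5.7.** Our matrices are products of permutations and $O(N\log N)$ orthogonal $2\times2$ gates. Ailon's entropy argument [1] shows that this count is optimal. Suppose such a circuit, applied to $(x,0)$, computes a constant-distortion embedding $F:\ell_2^n\to\ell_1^{O(n)}$.

The rows of $F$ have norm at most 1, and their squared norms sum to $n$. So the spherical mean of $\|Fx\|_1$ is $\Omega(\sqrt n)$, and every column has $\ell_1$ norm $\Omega(\sqrt n)$. A constant fraction of each column's squared mass therefore lies on entries of size $O(n^{-1/2})$. It follows that
$$\sum_{i,j}F_{ij}^2\log_2(1/F_{ij}^2)=\Omega(n\log n).$$
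This sum starts at zero. A gate changes it by at most the total squared norm of two rows, which is at most 2. Hence $\Omega(n\log n)$ gates are needed. We claim no such bound for unrestricted arithmetic circuits.
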